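# A Short Proof of a Semilocal Convergence Theorem for Newton–like Methods with Outer Inverses in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and George for Newton–like methods with outer inverses. Their Lipschitz conditions, majorizing sequence and error bounds are retained. One monotone quantity replaces the recurrent functions, and no perturbation theory of outer inverses is needed. Uniqueness is proved, under a condition weaker than theirs, among the points of the convergence ball that lie in $x_0+\mathcal R(A^{\#})$, where $A^{\#}$ is the outer inverse at the initial point $x_0$. This restriction is void for an ordinary inverse. It is missing from the original statement, and an example shows that it cannot be omitted in general.

**AMS (MOS) Subject Classification Codes:** 65J15, 47J25, 49M15

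**Keywords:** Newton–like method, Banach space, outer inverse, majorizing sequence, semilocal convergence.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $D\subseteq\mathcal X$ be open and convex. We want to approximate a solution of

$$H(x):=A^{\#}\,(F(x)+G(x))=0, \tag{1.1}$$

where $F:D\to\mathcal Y$ is Fréchet differentiable and $G:D\to\mathcal Y$ is continuous. We are given an initial point $x_0$ and bounded linear operators $A(x)$ approximating $F'(x)$. The operator $A^{\#}$ is a bounded outer inverse of $A(x_0)$, that is, $A^{\#}A(x_0)A^{\#}=A^{\#}$. This setting covers equations with a nonsmooth term or a singular derivative. The Newton–like method for (1.1) is

$$\begin{gathered}x_{n+1}=x_n-A(x_n)^{\#}(F(x_n)+G(x_n)),\\ A(x)^{\#}:=B(x)^{-1}A^{\#},\qquad B(x):=I+A^{\#}(A(x)-A(x_0)).\end{gathered} \tag{1.2}$$

Kantorovich's theorem [9] was extended to Newton–like methods by Rheinboldt [14] and Dennis [5]. Zabrejko and Nguen [15] and Chen and Yamamoto [4] allowed a nondifferentiable term. Nashed and Chen [10] treated outer inverses, and the choice of $A(x)^{\#}$ in (1.2) is theirs. Argyros and George [1, Theorem 1] enlarged the convergence domain by means of a finer majorizing sequence. Ortega [11] and Ferreira and Svaiter [7] gave simple proofs of the classical theorem, but these need Kantorovich's condition, which may fail under the hypotheses of [1].

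The only proof of [1, Theorem 1] known to us is the original one. Our aim is to simplify each of its three parts.

* The majorizing sequence is bounded in [1] by the method of recurrent functions (see also [2]). This involves a family of polynomials, a recurrence between them and their limit function. We observe instead that $t_n+(t_{n+1}-t_n)/(1-\alpha)$ does not increase for $n\ge1$.
* The iterates are estimated in [1] with two lemmas of [10] and an induction on the null spaces of the outer inverses. We use only that $A^{\#}A(x_0)$ is the identity on the range $\mathcal R(A^{\#})$.
* Uniqueness is argued in [1] by a second analysis of the iteration. We use the standard mean value argument, which does not involve the iterates.

Several ingredients are borrowed. Carrying a bound on the residual through the induction follows [7], and restricting uniqueness to $x_0+\mathcal R(A^{\#})$ follows [10]. Our monotone quantity is built from the usual geometric tail bound. It is related to the estimate functions of Potra and Pták [13] and to the use of first integrals and invariants of majorizing recurrences [12, Section 12.5], [6], [8]. Our contribution is to notice that the convergence criterion of [1] is exactly a bound on the initial value of this quantity, and that the bound propagates itself.

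Section 2 contains the proof. Section 3 contains special cases and a counterexample to uniqueness in the whole ball.

## 2. Semilocal convergence analysis

We begin with the majorizing sequence. Let $K_0,K,\eta>0$ and $L_0,L,\ell_0,\ell,M,\lambda,\mu\ge0$. Writing $d_n=t_{n+1}-t_n$, define

$$t_0=0,\qquad t_1=\eta,\qquad d_{n+1}=\frac{p_n}{q_{n+1}}\,d_n\quad(n\ge0), \tag{2.3}$$

where

$$\begin{aligned}p_0&=\tfrac12K_0\eta+\lambda,& q_1&=1-\ell_0-L_0\eta,\\ p_n&=\tfrac12Kd_n+Mt_n+\mu,\qquad& q_{n+1}&=1-\ell-Lt_{n+1}\quad(n\ge1).\end{aligned}$$

This is the sequence [1, (2.7)]. We also put $q_0=1$.

**Lemma 1.** *Assume that $q_1>0$ and that some $\alpha\in(0,1)$ satisfies*

$$(1-\alpha)\left(\tfrac12K+\alpha L\right)\le M+\alpha L \tag{2.4}$$

*and*

$$(M+\alpha L)\,t^{**}+\mu\le\alpha(1-\ell),\qquad\text{where } t^{**}=\eta+\frac{t_2-t_1}{1-\alpha}. \tag{2.5}$$

*Then every $q_n$ is positive, $d_{n+1}\le\alpha d_n$ for $n\ge1$, and $\{t_n\}$ increases strictly to a limit $t^*\le t^{**}$.*

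**Proof.** Put $r_n=t_n+d_n/(1-\alpha)$. Suppose that $t_n,d_n>0$ and $r_n\le t^{**}$, as is the case for $n=1$. By (2.4) and (2.5),

$$\begin{aligned}p_n+\alpha Lt_{n+1}&=\left(\tfrac12K+\alpha L\right)d_n+(M+\alpha L)\,t_n+\mu\\&\le(M+\alpha L)\,r_n+\mu\le\alpha(1-\ell).\end{aligned}$$

Thus $0<p_n\le\alpha q_{n+1}$. It follows that $q_{n+1}>0$ and $0<d_{n+1}\le\alpha d_n$, so

$$r_{n+1}\le t_n+d_n+\frac{\alpha d_n}{1-\alpha}=r_n\le t^{**}.$$

By induction, $t_n<t_{n+1}<r_n\le t^{**}$ for all $n\ge1$. ∎

**Remark 2.** The hypotheses of [1] imply those of Lemma 1. There one assumes $2M<K$, $q_1>0$ and (2.5), with

$$\alpha=\frac{2(K-2M)}{K+\sqrt{K^2+8L(K-2M)}}. \tag{2.6}$$

This number is the positive root of $2L\alpha^2+K\alpha+2M-K=0$, so it gives equality in (2.4). It is less than $1$ unless $L=M=0$, a case that [1] excludes implicitly by dividing by $1-\alpha$. The further assumptions $\mu\le\alpha(1-\ell)$, $q_2>0$ and $p_1/q_2\le\alpha$ of [1] are redundant, by (2.5) and Lemma 1.

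Write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls of center $x$ and radius $r$. The conditions on the operators are those of [1].

**(C)** The operators $A(x)$ are defined on an open convex set $D_0\subseteq D$ containing $x_0$, and for all $x,y\in D_0$,

$$\|H(x_0)\|\le\eta, \tag{2.7}$$

$$\|A^{\#}(F'(y)-F'(x))\|\le K\|y-x\|, \tag{2.8}$$

$$\|A^{\#}(F'(x)-A(x))\|\le M\|x-x_0\|+\mu_0, \tag{2.9}$$

$$\|A^{\#}(G(y)-G(x))\|\le\mu_2\|y-x\|, \tag{2.10}$$

$$\|A^{\#}(A(x)-A(x_0))\|\le L\|x-x_0\|+\ell. \tag{2.11}$$

The first step, $x_1=x_0-H(x_0)$, has its own constants, which may be smaller: for $\theta\in[0,1]$,

$$\begin{aligned}\|A^{\#}(F'(x_0+\theta(x_1-x_0))-F'(x_0))\|&\le K_0\theta\|x_1-x_0\|,\\ \|A^{\#}(G(x_1)-G(x_0))\|&\le\mu_1\|x_1-x_0\|,\\ \|A^{\#}(A(x_1)-A(x_0))\|&\le L_0\|x_1-x_0\|+\ell_0.\end{aligned} \tag{2.12}$$

Here $\mu_0,\mu_1,\mu_2\ge0$. Finally, the hypotheses of Lemma 1 hold with $\lambda=\mu_0+\mu_1$ and $\mu=\mu_0+\mu_2$, and $\overline U(x_0,t^*)\subseteq D_0$.

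**Theorem 3.** *Assume (C). Then the sequence (1.2) is well defined, and each $A(x_n)^{\#}$ is an outer inverse of $A(x_n)$. The iterates stay in $U(x_0,t^*)$ and converge to a solution $x^*$ of (1.1) in*

$$S=\overline U(x_0,t^*)\cap\big(x_0+\mathcal R(A^{\#})\big).$$

*For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n. \tag{2.13}$$

*If in addition*

$$(M+L)\,t^*+\mu+\ell<1, \tag{2.14}$$

*then $x^*$ is the only solution of (1.1) in $S$.*

**Proof.** *Two identities.* Since $A^{\#}A(x_0)A^{\#}=A^{\#}$, the range $Z=\mathcal R(A^{\#})$ is the set of fixed points of $A^{\#}A(x_0)$. In particular, $Z$ is closed. If $B(x)$ is invertible and $s=A(x)^{\#}w$, the equation $B(x)s=A^{\#}w$ reads

$$s-A^{\#}A(x_0)s=A^{\#}w-A^{\#}A(x)s.$$

The three terms other than $s$ lie in $Z$. Hence $s\in Z$, and the left side vanishes. Therefore

$$\mathcal R(A(x)^{\#})\subseteq Z,\qquad A^{\#}A(x)A(x)^{\#}=A^{\#}. \tag{2.15}$$

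Multiplying on the left by $B(x)^{-1}$ shows that $A(x)^{\#}$ is an outer inverse of $A(x)$.

Next, $A^{\#}F'$ is continuous on $D_0$ by (2.8). So for $x,x+s\in D_0$ and any bounded linear $T:\mathcal X\to\mathcal Y$,

$$\begin{aligned}H(x+s)-H(x)-A^{\#}Ts={}&\int_0^1A^{\#}(F'(x+\theta s)-T)\,s\,d\theta\\&+A^{\#}(G(x+s)-G(x)).\end{aligned} \tag{2.16}$$

*Convergence.* We prove by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad\|H(x_n)\|\le q_nd_n. \tag{2.17}$$

For $n=0$ this is (2.7). Assume it for some $n$. Then $\|B(x_n)-I\|\le1-q_n<1$. This is trivial for $n=0$, and follows from (2.12) for $n=1$ and from (2.11) for $n\ge2$. By the Neumann series, $B(x_n)$ is invertible and $\|B(x_n)^{-1}\|\le1/q_n$. Hence the step

$$s_n=x_{n+1}-x_n=-B(x_n)^{-1}H(x_n)$$

is defined, $\|s_n\|\le d_n$, and $\|x_{n+1}-x_0\|\le t_{n+1}<t^*$.

By (2.15), $s_n\in Z$ and $A^{\#}A(x_n)s_n=-H(x_n)$. So for $x=x_n$, $s=s_n$ and $T=A(x_n)$, the left side of (2.16) is $H(x_{n+1})$. Add and subtract $F'(x_n)$ in the integrand. Conditions (2.8)–(2.10), or (2.9) and (2.12) if $n=0$, then give

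$$\|H(x_{n+1})\|\le p_nd_n=q_{n+1}d_{n+1}.$$

This proves (2.17).

As $s_n\in Z$, $\|s_n\|\le d_n$ and $\sum d_n=t^*$, the iterates converge to some $x^*\in S$, and (2.13) holds. Since $\|H(x_n)\|\le d_n\to0$ and $H$ is continuous, $H(x^*)=0$.

*Uniqueness.* Let $x^*+s\in S$ be a solution, so that $s\in Z$. For $x=x^*$ and $T=A(x_0)$, the left side of (2.16) is $-s$. The segment of integration lies in $\overline U(x_0,t^*)$, so (2.9)–(2.11) give

$$\|s\|\le\big((M+L)\,t^*+\mu+\ell\big)\|s\|.$$

By (2.14), $s=0$. ∎

**Remark 4.** (a) The uniqueness hypothesis of [1] is $(K/2+M+L)t^*+\mu+\ell<1$, which implies (2.14). By Remark 2, Theorem 3 therefore contains [1, Theorem 1], with uniqueness asserted in $S$. Example 5 shows that uniqueness in all of $\overline U(x_0,t^*)$, as printed in [1], is false for general outer inverses.

(b) Condition (2.14) is automatic when $M+\mu>0$, because (2.5) then gives

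$$0<Mt^{**}+\mu\le\alpha(1-\ell-Lt^{**})<1-\ell-Lt^{**}.$$

(c) Lemma 1 entered the proof of Theorem 3 only through the positivity of the $q_n$ and the boundedness of $\{t_n\}$. Its hypotheses may thus be replaced in the theorem by $L>0$, $q_1>0$ and $t_n<(1-\ell)/L$ for all $n$. This is the variant [1, (2.45)].

## 3. Special cases and applications

**Case 1 (ordinary inverses).** Let $A^{\#}=A(x_0)^{-1}$. Then $A(x_n)^{\#}=A(x_n)^{-1}$, equation (1.1) becomes $F(x)+G(x)=0$, and $\mathcal R(A^{\#})=\mathcal X$. Under (C) and (2.14), the solution is unique in the whole ball $\overline U(x_0,t^*)$.

**Case 2 (Newton's method).** In Case 1, let $A(x)=F'(x)$ and $G=0$. Take $M=\mu=\lambda=\ell=\ell_0=0$, $K_0=L_0=L>0$, and $\alpha$ as in (2.6). The hypotheses of Lemma 1 become $L\eta<1$ and $Lt^{**}\le1$. Together these say that

$$L\eta\le\sqrt{2(1-\alpha)}\,(1-L\eta).$$

Since $\sqrt{2(1-\alpha)}=2\alpha\sqrt{L/K}$, this is equivalent to

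$$\Big(4L+\sqrt{KL}+\sqrt{KL+8L^2}\Big)\,\eta\le4. \tag{3.18}$$

We recover the criterion of [3] and [1, (3.55)]. For $L=K$ it is Kantorovich's condition $2K\eta\le1$.

**Example 5 (the restriction to $S$ is needed).** Let $\mathcal X=D=D_0=\mathbb R^2$ with the Euclidean norm, $\mathcal Y=\mathbb R$ and $x_0=(0,0)$. Put

$$F(u,v)=u-\tfrac14,\qquad G=0,\qquad A(x)=F'(x),\qquad A^{\#}w=(w,0).$$

Conditions (2.7)–(2.12) hold with $\eta=\frac14$, $K_0=K=L_0=L=1$ and all other constants zero. Formula (2.6) gives $\alpha=\frac12$, and

$$q_1=\tfrac34,\qquad t_2=\tfrac7{24},\qquad t^{**}=\tfrac13.$$

Condition (2.5) reads $\frac16\le\frac12$, and $(K/2+M+L)t^*+\mu+\ell\le\frac12<1$. In view of Remark 2, all hypotheses of [1, Theorem 1] hold, including the one for uniqueness.

However, $t^*>\frac14$, so $\overline U(x_0,t^*)$ contains a segment of the line $u=\frac14$, on which $F$ vanishes. Exactly one point of this segment, $x^*=(\frac14,0)$, belongs to $S$.
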